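# The Length of the Vector Flow that Computes Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Chiarot, Cinà and Pelillo introduced a continuous-time version of the Blahut–Arimoto algorithm whose interior trajectories converge to an optimal input distribution of a discrete memoryless channel. We strengthen their theorem to a bound that is uniform over channels. With $n$ input symbols, every trajectory has Fisher–Rao length less than $11\cdot 2^n$, whatever the output alphabet, the transition matrix and the starting point. Run at unit speed from an interior point, the flow therefore reaches an exactly optimal distribution within a time depending only on $n$. Exponential growth is necessary when arbitrary interior starting points are allowed: for $n\ge3$ the supremum of the lengths is at least $2^{n/2-2}$. The upper bound follows from a global gradient inequality for mutual information that involves only the capacities of subchannels. This inequality also gives explicit convergence rates from interior points without nondegeneracy assumptions, and it bounds the total movement of the Blahut–Arimoto iterates.

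**Index Terms.** Analog computation, Blahut–Arimoto algorithm, capacity, Łojasiewicz inequality, trajectory length, vector flow.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) rarely has a closed form, and it is usually computed by the Blahut–Arimoto algorithm (BAA) [1], [2]. Beretta, Chiarot, Cinà and Pelillo [3] showed that the BAA discretizes a vector flow on the simplex, and they proposed an analog circuit for that flow. Their main result [3, Thm. 6] states that every interior trajectory converges to an optimal input distribution. It carries no quantitative estimate.

Quantitative work has concentrated on rates in time. From the uniform distribution, the error of the BAA after $t$ steps is at most $(\ln n)/t$ [1]. Beretta and Pelillo [4] proved exponential convergence of the flow under additional conditions. Nakagawa *et al.* [5] analyzed exponential and slower convergence of the BAA near an optimum; see also [6]. Wang [7] obtained exponential convergence to nondegenerate fixed points for a different Blahut–Arimoto dynamics. None of these results bounds, uniformly over channels, the distance that the input distribution travels. That distance is a natural cost for an analog device, since time can be rescaled and length cannot [8].

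This paper shows that the worst-case length, over all channels with $n$ inputs and all starting points, is $2^{\Theta(n)}$. The upper bound is $11N$, where $N<2^n$ is the number of distinct positive capacities obtained by restricting the input alphabet. We do not assume that the optimum is unique or nondegenerate, or that the transition probabilities are positive. The lower bound uses starting points very close to the boundary. From the uniform distribution we prove the smaller upper bound $O(2^{n/2}\sqrt{n\ln n})$.

Deducing finite length from a gradient inequality is the method of Łojasiewicz and Kurdyka [9]. Its general form gives no explicit constants, and the explicit bounds of [10] concern polynomials. For Euclidean gradient flows of convex functions, bounds depending only on dimension and diameter go back to Manselli and Pucci [11]; see also [12]. They do not cover the present flow, which is a gradient flow for the Fisher–Rao metric. Our inequality has exponent $3/4$, which is known to occur locally for Hadamard parametrizations [13]. What is new here is that the inequality holds on the whole simplex with an absolute constant. The lower bound combines recursive doubling, in the spirit of Klee and Minty [14], with the delayed activation of tiny coordinates known from diagonal linear networks [15].

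Sections II and III fix the notation and the problem. Section IV proves the gradient inequality, and Section V derives the bounds on lengths and rates. Sections VI and VII discuss their scope and the remaining questions. Three technical proofs are in the Appendix.

## II. Notations

Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $\operatorname{supp}z=\{i:z_i>0\}$. A point of $\Delta_n$ is *interior* if its support is $[n]$.

The *Fisher–Rao speed* of a curve $z(t)$ with constant support is $(\sum_{z_i>0}\dot z_i^2/z_i)^{1/2}$. By the Cauchy–Schwarz inequality it is at least $\|\dot z\|_1$, so Fisher–Rao length dominates $\ell^1$ length. Recall that $\ell^1$ length is lower semicontinuous under uniform convergence of curves.

## III. Problem Formulation

Consider a DMC with $n$ inputs and $m$ outputs, whose transition matrix has rows $P_1,\dots,P_n\in\Delta_m$. An input distribution $z$ has output distribution and mutual information
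$$q(z)=\sum_i z_iP_i,\qquad I(z)=\sum_{i\in\operatorname{supp}z}z_iD(P_i\|q(z)).$$
The function $I$ is continuous and concave. Its maximum is the capacity $C\le\ln n$, and its maximizers are the *optimal input distributions*.

Put $g_i(z)=D(P_i\|q(z))-I(z)$ if $z_i>0$, and $g_i(z)=0$ otherwise. Since $q(z)\ge z_iP_i$, we have
$$-C\le g_i(z)\le\ln(1/z_i),\qquad \langle z,g(z)\rangle=0.\tag{1}$$
The flow of [3], extended by continuity to the boundary, is
$$\dot z_i=z_i\,g_i(z),\qquad z(0)=y.\tag{2}$$
Its Fisher–Rao speed and total length are
$$\mu(z)=\Big(\sum_i z_ig_i(z)^2\Big)^{1/2},\qquad L(y)=\int_0^\infty\mu(z(t))\,dt.$$
Expanding the logarithms gives the standard identity
$$I(w)=I(z)+\langle w,g(z)\rangle-D(q(w)\|q(z))\quad\text{if }\operatorname{supp}w\subseteq\operatorname{supp}z.\tag{3}$$

For nonempty $S\subseteq[n]$, let $C_S=\max\{I(z):\operatorname{supp}z\subseteq S\}$ be the capacity of the subchannel with inputs $S$. List the distinct values of $C_S$ as
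$$0=c_0<c_1<\dots<c_N=C,\qquad\text{and set }\ \delta_k=c_k-c_{k-1}.$$
Clearly $N<2^n$. Each $C_S$ is attained using at most $m$ inputs [16, Sec. 4.5], so also $N\le\sum_{r=2}^{m}\binom nr$.

The next proposition collects basic facts, for which we claim no novelty. Its last assertion is the continuous form of Arimoto's estimate [1]. The proof is in the Appendix.

**Proposition 1 (Basic properties).** *Let $y\in\Delta_n$, $E=\operatorname{supp}y$ and $H=\ln(1/\min_{i\in E}y_i)$. Then (2) has a unique solution $z:[0,\infty)\to\Delta_n$, and its support is always $E$. The gap $G(t)=C_E-I(z(t))$ satisfies*
$$\dot G=-\mu^2,\qquad \int_0^\infty G\,dt\le H,\qquad G(t)\le H/t.\tag{4}$$

## IV. A Gradient Inequality for Mutual Information

The speed $\mu$ vanishes at the optimum of every subchannel, so a lower bound on $\mu$ in terms of $I$ must vanish at every $c_k$. We show that $\mu$ is controlled explicitly between these levels. The first step splits a distribution into a part above the next level and a part below the previous one.

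**Lemma 1 (Splitting).** *If $c_{k-1}<I(z)<c_k$, then $z=(1-\lambda)w+\lambda v$ for some $\lambda\in(0,1)$ and $w,v\in\Delta_n$ with $I(w)\ge c_k$ and $I(v)\le c_{k-1}$.*

*Proof.* The set $U=\{w\in\Delta_n:I(w)\ge c_k\}$ is nonempty, compact and convex. Among the pairs $(\kappa,w)\in[0,1]\times U$ with $\kappa w\le z$ coordinatewise, choose one with maximal $\kappa$. Since $z\notin U$, we have $\kappa<1$. Put $v=(z-\kappa w)/(1-\kappa)$ and $S=\operatorname{supp}v$.

Suppose that $C_S\ge c_k$. Then some $u\in U$ is supported in $S$, and $\kappa w+\eta u\le z$ for small $\eta>0$. As $(\kappa w+\eta u)/(\kappa+\eta)\in U$, this contradicts maximality.

Hence $C_S<c_k$, which forces $I(v)\le C_S\le c_{k-1}$. In particular $v\ne z$, so $\kappa>0$. Take $\lambda=1-\kappa$. ∎

The second step compares the divergences of the two parts from their mixture.

**Lemma 2 (Two parts of a mixture).** *Let $q=(1-\lambda)q'+\lambda q''$, where $q',q''\in\Delta_m$ and $0<\lambda<1$. Then*
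$$D(q''\|q)\le\frac{2(1-\lambda)}{\lambda^2}\,D(q'\|q).$$

*Proof.* Let $\varphi(r)=r\ln r-r+1$. From $\ln r\le r-1$ we get $\varphi(r)\le(r-1)^2$. From $\varphi''(r)=1/r$ we get $\varphi(r)\ge\frac{1-\lambda}{2}(r-1)^2$ on $[0,1/(1-\lambda)]$.

For $q_j>0$, put $r'=q'_j/q_j$ and $r''=q''_j/q_j$. Then $r'\le1/(1-\lambda)$ and $\lambda(r''-1)=-(1-\lambda)(r'-1)$. Consequently
$$\varphi(r'')\le\frac{(1-\lambda)^2}{\lambda^2}(r'-1)^2\le\frac{2(1-\lambda)}{\lambda^2}\varphi(r').$$
Multiply by $q_j$ and sum over $j$. ∎

**Theorem 1 (Gradient inequality).** *For any DMC, let $z\in\Delta_n$ satisfy $c_{k-1}\le I(z)\le c_k$, and put $a=(c_k-I(z))/\delta_k$. Then*
$$\mu(z)^2\ \ge\ \tfrac13\,\delta_k^2\,a^{3/2}(1-a).\tag{5}$$

*Proof.* We may assume $0<a<1$. Put $A=c_k-I(z)$ and $B=I(z)-c_{k-1}$, so that (5) reads $3\mu^2\ge AB\sqrt a$. Take $w,v,\lambda$ from Lemma 1; both $w$ and $v$ are supported in $\operatorname{supp}z$. Write
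$$\rho=\frac{\lambda}{1-\lambda},\quad h=\langle w,g(z)\rangle,\quad D_w=D(q(w)\|q(z)),\quad D_v=D(q(v)\|q(z)).$$
By (3), $h\ge A+D_w$. In particular $h\ge A>0$ and $h\ge D_w$.

Since $w_i\le z_i/(1-\lambda)$, the Cauchy–Schwarz inequality gives
$$h^2=\langle w-z,g(z)\rangle^2\le\mu^2\Big(\sum_{z_i>0}\frac{w_i^2}{z_i}-1\Big)\le\mu^2\rho.\tag{6}$$
By (1), $\langle v,g(z)\rangle=-h/\rho$. We apply (3) to $v$ and then Lemma 2, noting that $(1-\lambda)/\lambda^2=(1+\rho)/\rho^2$:
$$B\le I(z)-I(v)=\frac h\rho+D_v\le\frac h\rho+\frac{2(1+\rho)}{\rho^2}\,h=\frac{3h}{\rho}+\frac{2h}{\rho^2}.$$
Using (6) to eliminate $\rho$, and then $h\ge A$, we obtain
$$B\le\frac{3\mu^2}{h}+\frac{2\mu^4}{h^3}\le\frac{3\mu^2}{A}+\frac{2\mu^4}{A^3}.$$
Suppose that $3\mu^2<AB\sqrt a$. As $Ba/A=1-a$, the last display gives $B<B\big(\sqrt a+\frac29(1-a)\big)$. This is impossible, because $\sqrt a\le1-\frac12(1-a)$. ∎

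## V. Computing the Capacity

### A. Length of the trajectories

We shall use the function
$$\Psi(a)=\int_0^a\frac{dr}{r^{3/4}(1-r)^{1/2}},\qquad 0\le a\le1.$$
Substituting $r=s^4$ and using $1-s^4\ge1-s^2$ shows that
$$\Psi(a)\le4\arcsin(a^{1/4})\le2\pi a^{1/4}.\tag{7}$$
The following is our main result.

**Theorem 2 (Attaining capacity within bounded length).** *For every DMC with $n$ inputs and every $y\in\Delta_n$,*
$$L(y)\le11N<11\cdot2^n.$$
*The trajectory converges to a point $z^*$ with $I(z^*)=C_{\operatorname{supp}y}$. If $y$ is interior, then $z^*$ is an optimal input distribution.*

*Proof.* Let $J_k$ be the set of times at which $c_{k-1}<I(z(t))<c_k$. It is an interval, possibly empty, because $I(z(t))$ is nondecreasing. On $J_k$ the variable $a$ of Theorem 1 satisfies $\dot a=-\mu^2/\delta_k<0$. By (5),
$$\mu=\frac{\delta_k|\dot a|}{\mu}\le\frac{\sqrt3\,|\dot a|}{a^{3/4}(1-a)^{1/2}}=-\sqrt3\,\frac{d}{dt}\Psi(a).\tag{8}$$
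The length traveled during $J_k$ is thus at most $\sqrt3\,\Psi(1)\le2\sqrt3\,\pi<11$.

For each $k$, the times at which $I(z(t))=c_k$ also form an interval. On its interior $\mu=0$ by (4), so it contributes no length. This proves $L(y)\le11N$.

A curve of finite $\ell^1$ length converges, and (4) identifies the value of $I$ at its limit. ∎

For a fixed output alphabet the bound is polynomial, namely $O(n^m)$.

### B. Estimates from an interior starting point

In this subsection $y$ is interior, $C>0$ and $H=\ln(1/\min_i y_i)$. For the uniform distribution, $H=\ln n$.

**Theorem 3 (Explicit rates).** *Under these assumptions, let $\delta=\delta_N$ and $K=\max\{12,\sqrt2H\}$. For all $t>0$,*
$$C-I(z(t))\le\frac{K^2}{\delta t^2},\qquad \|z(t)-z^*\|_1\le11\sqrt{\frac{K}{\delta t}}.$$

*Proof.* Let $t_0=2H/\delta$. For $t\le t_0$, (4) gives $G(t)\le Ht_0/t^2\le K^2/(\delta t^2)$.

For $t\ge t_0$ we have $a=G/\delta\le\frac12$, so (5) gives $\dot a\le-\delta a^{3/2}/6$. As long as $a>0$, integration yields
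$$a(t)^{-1/2}\ge\sqrt2+\frac{\delta(t-t_0)}{12}\ge\frac{\delta t}{K}.$$
This proves the first bound.

The second bound is trivial if $\delta t\le K$. Otherwise $a(t)\le(K/\delta t)^2<1$, and by (7) and (8) the remaining length is at most $11a(t)^{1/4}$. ∎

A moderate value of $H$ also shortens the trajectory.

**Theorem 4 (Starting away from the boundary).** *Under the same assumptions:*

*(a) For every $\varepsilon>0$, the gap is at most $\varepsilon C$ after a length of at most $\sqrt{2H\ln(1+1/\varepsilon)}$.*

*(b) The total length satisfies $L(y)\le8\sqrt N+\sqrt{6N(H+\frac14)\ln(4N)}$. For uniform $y$ this is $O(2^{n/2}\sqrt{n\ln n})$.*

*Proof.* By (4) and Fubini's theorem, $\int_0^\infty t\mu^2dt=\int_0^\infty G\,dt\le H$. For a bounded interval $J\subset[0,\infty)$ and $\sigma>0$, the Cauchy–Schwarz inequality gives
$$\Big(\int_J\mu\,dt\Big)^2\le\ln\Big(1+\frac{|J|}{\sigma}\Big)\int_J(t+\sigma)\mu^2\,dt.\tag{9}$$
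For (a), take $\sigma=H/C$ and $J=[0,\sigma/\varepsilon]$, and use $\int_J\mu^2dt\le C$ and $G(\sigma/\varepsilon)\le\varepsilon C$.

For (b), let $\eta=1/(2\sqrt N)$, and let $J'_k$ be the part of $J_k$ where $\eta^4\le a\le1-\eta^2$. By (7) and (8), the rest of $J_k$ contributes a length of at most
$$11\eta+2\sqrt3\,(4/3)^{3/4}\eta\le16\eta.$$
These contributions sum to at most $8\sqrt N$.

On $J'_k$, (5) gives $|\dot a|\ge\delta_k\eta^8/3$, so $|J'_k|\le3/(\delta_k\eta^8)$. Put $H_k=\int_{J_k}t\mu^2dt$ and apply (9) with $\sigma=\eta^2/\delta_k$:
$$\Big(\int_{J'_k}\mu\,dt\Big)^2\le(H_k+\eta^2)\ln(1+3\eta^{-10})\le6(H_k+\eta^2)\ln(4N).$$
Since $\sum_k(H_k+\eta^2)\le H+\frac14$, the Cauchy–Schwarz inequality over $k$ finishes the proof. ∎

### C. Exponentially long trajectories

**Theorem 5 (Lower bound).** *Let $n\ge3$. Over all DMCs with $n$ inputs and at most $n+1$ outputs, and all interior starting points, the supremum of the $\ell^1$ lengths of the trajectories of (2) is at least $2^{n/2-2}$.*

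We first construct long paths for quadratic objectives and then transfer them to channels. Let $\operatorname{sm}(\theta)_i=e^{\theta_i}/\sum_l e^{\theta_l}$. Given a symmetric positive definite $d\times d$ matrix $Q$ and a piecewise constant *drive* $b:[0,T]\to\mathbb R^d$, consider
$$\theta(t)=\theta(0)+\int_0^t\big(b(s)-Qx(s)\big)\,ds,\qquad x=\operatorname{sm}(\theta).\tag{10}$$
If $b$ has at most $r$ jumps, we call $x$ a *quadratic path in $\Delta_d$ with $r$ switches*.

The map $\operatorname{sm}$ is globally Lipschitz, so (10) has a unique solution. By Gronwall's inequality, functions that satisfy (10) up to a uniformly vanishing error converge uniformly to that solution. We call this property the *stability* of (10).

The next two lemmas are proved in the Appendix. The first replaces a switch by an extra coordinate that acts as a timer.

**Lemma 3 (Removing a switch).** *If $x$ is a quadratic path in $\Delta_d$ with $r\ge1$ switches, then $(x,0)$ is a uniform limit of quadratic paths in $\Delta_{d+1}$ with $r-1$ switches.*

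**Lemma 4 (Realization by channels).** *Let $x$ be a quadratic path in $\Delta_d$ without switches. For small $\varepsilon>0$ there are DMCs with $d+1$ inputs and $d+2$ outputs whose trajectories from $\frac12(1,x(0))$ satisfy*
$$z(t/\varepsilon^2)\to\tfrac12(1,x(t))\quad\text{as }\varepsilon\to0,$$
*uniformly on $[0,T]$. The same holds for the linearly interpolated BAA iterates.*

*Proof of Theorem 5.* Let $\Lambda_d$ be the supremum of the $\ell^1$ lengths of quadratic paths in $\Delta_d$ without switches.

For $d=2$, take $Q$ equal to the identity and $b=(0,2)$. Then $\dot\theta_2-\dot\theta_1\ge1$, so a path can run from arbitrarily near one vertex to arbitrarily near the other. Hence $\Lambda_2\ge2$.

We claim that $\Lambda_{d+2}\ge2\Lambda_d$. Take a path of length $\ell$ on $[0,T]$ with constant drive $b$. For $\tau>0$, extend it to $[0,2T+\tau]$ by using the drive
$$b+\frac{\theta(0)-\theta(T)}{\tau}\quad\text{on }(T,T+\tau],$$
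and the drive $b$ afterwards. Then $\theta(T+\tau)=\theta(0)+O(\tau)$. By stability, the last part of the extended path tends uniformly to a copy of the original path as $\tau\to0$.

We thus obtain paths with two switches and length at least $2\ell-o(1)$. Two applications of Lemma 3, together with lower semicontinuity of length, prove the claim.

It follows that $\Lambda_d\ge2^{d/2}$ for even $d$. Take $d=2\lfloor(n-1)/2\rfloor\ge n-2$. By Lemma 4, the supremum for channels with $d+1$ inputs and $d+2$ outputs is at least $\Lambda_d/2\ge2^{n/2-2}$.

If $d+1=n-1$, duplicate one input and divide its initial mass equally between the copies. Their total mass evolves as before, and the length is unchanged. ∎

### D. Connection with the Blahut–Arimoto algorithm

One step of the BAA sends $z$ to $z^+$, where $z_i^+=z_ie^{g_i(z)}/Z$ and $Z=\sum_iz_ie^{g_i(z)}$. Theorem 1 is a pointwise statement, so it applies to these iterates too.

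**Theorem 6 (Total movement of the BAA).** *For every DMC and every starting point, the BAA iterates satisfy*
$$\sum_{t\ge0}\|z^{(t+1)}-z^{(t)}\|_1\le(24+8C)N.$$
*For $n\ge3$, the supremum of this sum over DMCs with $n$ inputs and interior starting points is at least $2^{n/2-2}$.*

*Proof.* The lower bound follows as in Theorem 5, using the last assertion of Lemma 4.

For the upper bound, let $\gamma=I(z^+)-I(z)$. Direct computation gives $\langle z^+,g(z)\rangle=D(z^+\|z)+\ln Z$ and $\ln Z=D(z\|z^+)$. By (3), data processing and Pinsker's inequality,
$$\gamma\ge\ln Z\ge\tfrac12\|z^+-z\|_1^2.\tag{11}$$
In particular, steps with $\gamma=0$ contribute nothing.

The inequality $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$ implies that $e^u-1-u\ge u^2/(2+C)$ for $-C\le u\le0$. This also holds for $u\ge0$. By (1), we conclude that $Z\ge1+\mu^2/(2+C)$.

Consider a step with $\gamma>0$ and with both $I(z)$ and $I(z^+)$ in $[c_{k-1},c_k]$. Let $a$ and $a^+=a-\gamma/\delta_k$ be the corresponding variables of Theorem 1. Let $\nu\le C^2/12$ denote the right-hand side of (5) at $z$. Then
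$$\gamma\ge\ln\Big(1+\frac{\nu}{2+C}\Big)\ge\frac{\nu}{2+C+C^2/12}.$$
For $r\in[a^+,a]$ it follows that
$$\delta_k^2r^{3/2}(1-r)\le3\nu+\delta_k\gamma\le6(1+C/3)^2\gamma.$$
Therefore $\Psi(a)-\Psi(a^+)\ge\sqrt{\gamma/6}\,/(1+C/3)$, and (11) gives
$$\|z^+-z\|_1\le\sqrt{12}\,(1+C/3)\big(\Psi(a)-\Psi(a^+)\big).$$
For each $k$, these steps sum to at most $2\pi\sqrt{12}\,(1+C/3)\le22+8C$.

Every remaining step jumps strictly over some level $c_k$. There are at most $N$ such steps, each of length at most $2$. ∎

### E. Analog implementation

Suppose the circuit of [3] is given a gain that keeps its speed equal to one, as in the normalized gradient flows of [17]:
$$\dot z_i=z_i\,g_i(z)/\mu(z).\tag{12}$$
Let $y$ be interior and not optimal. The trajectory of (2) is then nonconstant, so by uniqueness $\mu>0$ along it. Equation (12) is its parametrization by arc length.

By Theorem 2, the solution of (12) arrives at an optimal input distribution at time $L(y)<11\cdot2^n$, while $\|\dot z\|_1\le1$ throughout. By Theorem 4, from the uniform distribution it attains relative error $\varepsilon$ by time $\sqrt{2\ln n\,\ln(1+1/\varepsilon)}$.

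## VI. Discussion

Theorem 2 contains the convergence theorem of [3], and its proof does not use that theorem. The bound is independent of the output alphabet because the outputs enter the estimates only through Lemma 2, whose constant depends only on the mixing weight.

Theorem 3 needs no nondegeneracy assumption, but it depends on the channel through $\delta_N$, which can be arbitrarily small. Where the hypotheses of [4] hold, the exponential rate proved there is asymptotically faster.

The finite arrival time concerns ideal real-valued dynamics, and the field in (12) is singular at the limit. We make no claim about robustness to noise. Nor is there a conflict with the uncomputability of optimal input distributions on Turing machines [18].

## VII. Conclusion

A gradient inequality determined by the capacities of subchannels makes the convergence of the capacity flow quantitative on every DMC. For $n\ge3$ inputs and arbitrary starting points, the worst-case length lies between $2^{n/2-2}$ and $11\cdot2^n$. We have not determined the exact base of the exponential, nor whether the length from the uniform distribution is polynomial in $n$.

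## Appendix: Proofs and Computations

*Proof of Proposition 1.* By (1), any solution satisfies
$$-C\le\frac{d}{dt}\ln z_i\le-\ln z_i$$
wherever $z_i>0$. The first inequality gives $z_i(t)\ge y_ie^{-Ct}$. The second shows that $e^t\ln z_i(t)$ is nonincreasing on each interval of positivity. Hence $z_i$ cannot tend to $0$ at the left endpoint of such an interval, and a coordinate that starts at $0$ stays there.

Every solution therefore lies in the relative interior of the face with support $E$. There the field is smooth and tangent to the face. The Picard–Lindelöf theorem and the lower bound on $z_i$ give a unique global solution.

On this face $\partial_iI=D(P_i\|q(z))-1$, so $\frac{d}{dt}I(z)=\mu^2$. Let $u$ be supported in $E$ with $I(u)=C_E$. By (3),
$$\frac{d}{dt}D(u\|z(t))=-\langle u,g(z(t))\rangle\le-G(t).$$
Hence $\int_0^\infty G\,dt\le D(u\|y)\le H$. Since $G$ is nonnegative and nonincreasing, $tG(t)\le H$. ∎

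*Proof of Lemma 3.* Write $b(t)=b^\circ(t)+\mathbf 1_{\{t>T_1\}}f$, where $0<T_1<T$, $f\in\mathbb R^d$, and $b^\circ$ has at most $r-1$ jumps. For $\eta>0$, set
$$Q_\eta=\begin{pmatrix}Q&-f/\eta\\-f^{\mathsf T}/\eta&\eta^{-3}\end{pmatrix},\qquad b_\eta=\begin{pmatrix}b^\circ\\ \eta^{-2}\end{pmatrix}.$$
The matrix $Q_\eta$ is positive definite once $\eta f^{\mathsf T}Q^{-1}f<1$.

Write the associated path as $((1-u)\tilde x,u)$. Here $\tilde x=\operatorname{sm}(\tilde\theta)$, where $\tilde\theta$ consists of the first $d$ components of the solution of (10) for these data. Put
$$\xi=\ln\frac{u}{1-u},\qquad\omega=\frac u\eta,\qquad\Omega(t)=\int_0^t\omega\,ds.$$
Choose the initial point so that $\tilde\theta(0)=\theta(0)$ and $\xi(0)=-T_1/\eta^2$. Away from the jumps of $b^\circ$, the equations are
$$\dot{\tilde\theta}=b^\circ-(1-u)Q\tilde x+\omega f,\qquad
\dot\xi=\frac{1-\omega}{\eta^2}+\frac{1-u}{\eta}\langle f,\tilde x\rangle-\langle\tilde x,\dot{\tilde\theta}\rangle.$$
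Since $\omega\le1/\eta$, we have $\eta^2\dot\xi=1-\omega+O(\eta)$ uniformly in time.

For small $\eta$, we have $\omega(0)<2$, and $\dot\xi<0$ whenever $\omega\ge2$. Thus $u\le2\eta$ and $\xi\le0$ throughout. Integration gives
$$\eta^2\xi(t)=t-T_1-\Omega(t)+O(\eta).$$
As $\xi\le0$ and $\Omega\ge0$, this implies $\Omega(t)\ge(t-T_1)_+-O(\eta)$.

Conversely, whenever $\Omega(t)>(t-T_1)_++\sqrt\eta$, the same identity gives $\xi\le-\frac12\eta^{-3/2}$, and so $\omega\le e^\xi/\eta\le\eta$. Integrating from the last earlier time at which $\Omega$ did not exceed this nondecreasing threshold, we obtain
$$\Omega(t)\le(t-T_1)_++\sqrt\eta+\eta T.$$

Hence $u\to0$ and $\Omega(t)\to(t-T_1)_+$ uniformly. The function $\tilde\theta$ therefore satisfies the original equation (10) up to a uniformly vanishing error, and stability gives $\tilde x\to x$. ∎

*Proof of Lemma 4.* Adding a constant to every entry of $b$ does not change $x$, so we may assume that $\beta_i=\frac12Q_{ii}-b_i>0$ for all $i$. Choose $\alpha_1,\dots,\alpha_d\in\mathbb R^{d+1}$, each with coordinate sum zero, such that $\langle\alpha_i,\alpha_l\rangle=(d+1)Q_{il}$.

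For small $\varepsilon$, the vectors $R_i=(\mathbf 1+\varepsilon\alpha_i)/(d+1)$ are distributions on $\{1,\dots,d+1\}$. Taylor's formula gives, uniformly in $\tilde x\in\Delta_d$,
$$D\Big(R_i\,\Big\|\sum_l\tilde x_lR_l\Big)=\varepsilon^2\Big(\tfrac12Q_{ii}-(Q\tilde x)_i+\tfrac12\tilde x^{\mathsf T}Q\tilde x\Big)+O(\varepsilon^3).$$

Add an output $0$, and let $P_0$ be the point mass at it. Define the other rows of the channel by
$$P_i=\kappa_iP_0+(1-\kappa_i)R_i,\qquad\kappa_i=\frac{\beta_i\varepsilon^2}{\ln(\varepsilon^{-2})},\qquad i\in[d].$$
Then $\kappa_i=o(\varepsilon^2)$, while $\kappa_i\ln\kappa_i=-\beta_i\varepsilon^2+o(\varepsilon^2)$.

Write $z=(1-s,s\tilde x)$ with $s\in[\frac14,\frac34]$. The output distribution is $(1-s)P_0+s\sum_l\tilde x_lR_l+o(\varepsilon^2)$, and its entries are bounded away from zero. Uniformly in $s$ and $\tilde x$, we obtain
$$\begin{aligned}
D(P_0\|q(z))&=-\ln(1-s)+o(\varepsilon^2),\\
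D(P_i\|q(z))&=-\ln s+\varepsilon^2\Big(b_i-(Q\tilde x)_i+\tfrac12\tilde x^{\mathsf T}Q\tilde x\Big)+o(\varepsilon^2).
\end{aligned}$$

Along (2), the variable $\xi=\ln(s/(1-s))$ therefore satisfies $\dot\xi=-\xi+O(\varepsilon^2)$ with $\xi(0)=0$. Hence $s$ never leaves $[\frac14,\frac34]$, and in fact $s=\frac12+O(\varepsilon^2)$ at all times.

Terms common to all $i\in[d]$ do not affect $\tilde x$. Thus $\tilde x=\operatorname{sm}(\tilde\theta)$, where
$$\dot{\tilde\theta}=\varepsilon^2\big(b-Q\tilde x+o(1)\big),\qquad\tilde\theta(0)=\theta(0).$$
After rescaling time, stability of (10) proves the first assertion.

For the BAA, the same expansions give $\xi^+=O(\varepsilon^2)$ and $\tilde\theta^+=\tilde\theta+\varepsilon^2(b-Q\tilde x+o(1))$. This is an Euler scheme for (10) with step $\varepsilon^2$ and a uniformly vanishing error in the vector field, so it converges uniformly to the same path. ∎

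## References

[1] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] G. Beretta, G. Chiarot, A. E. Cinà, and M. Pelillo, "Vector flows and the capacity of a discrete memoryless channel," arXiv:2312.16472, 2023.

[4] G. Beretta and M. Pelillo, "Vector flows that compute the capacity of discrete memoryless channels," *Entropy*, vol. 27, no. 4, art. 362, 2025.

[5] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, "Analysis of the convergence speed of the Arimoto–Blahut algorithm by the second-order recurrence formula," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[6] M. Fasoulakis, K. Varsos, and A. Traganitis, "Revisit the Arimoto–Blahut algorithm: New analysis with approximation," arXiv:2407.06013, 2024.

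[7] Q. Wang, "Relaxation kernel, spectral dissipation, and global convergence of Blahut–Arimoto dynamics," arXiv:2604.25106, 2026.

[8] O. Bournez, D. S. Graça, and A. Pouly, "Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length," *J. ACM*, vol. 64, 2017.

[9] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[10] D. D'Acunto and K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bull. London Math. Soc.*, vol. 38, 2006.

[11] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[12] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[13] W. Ouyang, Y. Liu, T. K. Pong, and H. Wang, "Kurdyka–Łojasiewicz exponent via Hadamard parametrization," *SIAM J. Optim.*, vol. 35, 2025.

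[14] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, Academic Press, 1972.

[15] S. Pesme and N. Flammarion, "Saddle-to-saddle dynamics in diagonal linear networks," arXiv:2304.00488, 2023.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[17] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[18] H. Boche, R. F. Schaefer, and H. V. Poor, "Algorithmic computability and approximability of capacity-achieving input distributions," *IEEE Trans. Inf. Theory*, vol. 69, 2023.
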